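# Sharp Approximation Bounds for the Euclidean Bi-Objective Median Problem with a Line Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bi-objective Median Problem with a line barrier can be solved by splitting it into convex subproblems, discarding some of them, and approximating the remaining nondominated curves by line segments. This paper determines how far these reductions can go when distances are Euclidean, the number of weighted facilities is unrestricted, and the nondominated set has to be reproduced within a factor $1+\varepsilon$. For every fixed number $N\ge3$ of passages, the worst-case number of subproblems that must be kept and the worst-case number of segments are both
$$\Theta\!\left(\frac{1}{\varepsilon\log^2(1/\varepsilon)}\right).$$
The lower bound also holds for inner approximations by arbitrary convex sets. With two passages, the number of subproblems drops to $\Theta(\varepsilon^{-1/2})$. All bounds concern the size of an approximation, not the time needed to find it.

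## 1 Introduction

A river that can be crossed only at a few bridges makes a planar location problem nonconvex. Klamroth [6] showed that convexity returns once a bridge is prescribed for every facility on the far bank. Klamroth and Wiecek [7] extended this decomposition to several criteria.

For two criteria, $M$ facilities and $N$ passages, the algorithm of [7] first lists $O\big(\binom{M+N-1}{N-1}\big)$ convex subproblems. A reduction procedure then discards some of them. Finally, the nondominated curves of the others are approximated by line segments. The authors guarantee no savings for the reduction, ask for better procedures that exploit partial domination, and keep the number of segments as a parameter. We determine what the best possible reduction and the best possible choice of segments can achieve at a given accuracy.

The problem is the following. A line $L$ bounds two closed half-planes $F^1,F^2$, which are glued only at the passages $P_1,\dots,P_N\in L$. Call the resulting space $F$. With $|\cdot|$ the Euclidean norm, its metric is
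$$d_{\mathcal B}(X,Y)=\begin{cases}|X-Y|&\text{if $X,Y$ lie on the same side},\\ \min_n\,(|X-P_n|+|P_n-Y|)&\text{otherwise.}\end{cases}$$
Given facilities $Ex_1,\dots,Ex_M\in F$ and weights $w_{q,m}>0$, we consider
$$\min_{X\in F}\,[f_1(X),f_2(X)],\qquad f_q(X)=\sum_{m=1}^M w_{q,m}\,d_{\mathcal B}(X,Ex_m).\tag{1}$$
In the classification used in [7], this is $1/P/\mathcal B_L/(l_2)_{\mathcal B_L}/2-\sum$. Vectors are compared componentwise. We write $f=(f_1,f_2)$, denote the nondominated set by $\mathcal Y_E$, and put $\mathcal D=f(F)+\mathbb R^2_{\ge}$.

A *subproblem* $\sigma$ consists of a side $F^\sigma\in\{F^1,F^2\}$ and one passage for each facility on the other side. Its objective $f^\sigma$ routes these facilities through the prescribed passages. The set $\mathcal D^\sigma=f^\sigma(F^\sigma)+\mathbb R^2_\ge$ is a convex subset of $\mathcal D$.

A family of subsets of $\mathcal D$ is an *$\varepsilon$-cover* if, for every $y\in\mathcal Y_E$, some member contains a point $z\le(1+\varepsilon)y$. We consider the least number $k$ such that every instance with $N$ passages has an $\varepsilon$-cover by at most $k$ sets. This number is denoted by

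- $\mathrm{Sub}_N(\varepsilon)$ if the sets must be of the form $\mathcal D^\sigma$,
- $\mathrm{Seg}_N(\varepsilon)$ if they must be line segments or points,
- $\mathrm{Conv}_N(\varepsilon)$ if they may be arbitrary convex sets.

Clearly $\mathrm{Conv}_N\le\min\{\mathrm{Sub}_N,\mathrm{Seg}_N\}$.

**Theorem 1** *There are absolute constants $c,C>0$ such that, for all $N\ge3$ and $0<\varepsilon\le1/2$, each of $\mathrm{Sub}_N(\varepsilon)$, $\mathrm{Seg}_N(\varepsilon)$ and $\mathrm{Conv}_N(\varepsilon)$ lies between*
$$\frac{c}{\varepsilon\log^2(1/\varepsilon)}\qquad\text{and}\qquad\frac{CN}{\varepsilon\log^2(1/\varepsilon)}.$$
*The lower bound is attained by instances with $O(\varepsilon^{-2})$ facilities.*

**Theorem 2** *Both $\mathrm{Sub}_2(\varepsilon)$ and $\mathrm{Conv}_2(\varepsilon)$ are $\Theta(\varepsilon^{-1/2})$.*

With one passage there are only two subproblems.

Two general results serve as benchmarks. The grid argument of Papadimitriou and Yannakakis [9] (see also [3]) approximates bi-objective problems by finitely many points. For (1) it gives $O(1/\varepsilon)$ points, as recalled in Section 3. A bounded convex curve, on the other hand, is approximated to within $\varepsilon$ by $O(\varepsilon^{-1/2})$ segments (Dudley [4], Rote [10]). Theorem 1 shows that three passages rule out this square-root rate, and that convex pieces still beat the grid bound by a factor of exact order $\log^2(1/\varepsilon)$. We know of no earlier lower bound of this kind for location with barriers, and of no earlier upper bound that is independent of $M$ and improves on the grid argument.

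The proofs borrow from the theory of critical values. Our example adapts Whitney's function with an interval of critical values [11], in the sum-of-Cantor-sets form due to Grinberg [5]. The upper bound uses near-critical values in the manner of Yomdin [12]. Its logarithmic gain comes from Lemma 3, a quantitative relative of results of Besicovitch and Schoenberg [2] and Bates [1]. Lemma 4 uses classical facts on Riesz potentials [8].

Section 2 collects general tools and Section 3 proves the upper bounds. Section 4 constructs the examples, and Section 5 concludes. Lemmas 3 and 4 are proved in the Appendix.

## 2 General Results

Multiplying a criterion by a positive constant does not affect the size of $\varepsilon$-covers. In Sections 2 and 3 we therefore assume $\sum_m w_{q,m}=1$ for $q=1,2$. The triangle inequality then gives
$$|f_q(X)-f_q(Y)|\le d_{\mathcal B}(X,Y)\le f_q(X)+f_q(Y).\tag{2}$$

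The objective of a subproblem has the form
$$f_q^\sigma(X)=\sum_m w_{q,m}|X-A_m^\sigma|+\text{const},$$
where $A^\sigma_m\in F^\sigma$ is either $Ex_m$ or the passage assigned to it. We regard $f^\sigma_q$ as a convex function on all of $\mathbb R^2$. On $F^\sigma$ we have $f^\sigma\ge f$. For each $X\in F^i$ there is a subproblem $\sigma(X)$ with side $F^i$ for which equality holds at $X$.

**Lemma 1** *We have $\mathcal D^\sigma=f^\sigma(\mathbb R^2)+\mathbb R^2_\ge$. If $X$ is efficient for (1) and $\sigma=\sigma(X)$, then there are subgradients $g_q$ of $f_q^\sigma$ at $X$ with $\langle g_1,g_2\rangle\le0$.*

**Proof:** Projecting a point onto $F^\sigma$ does not increase its distance to any $A_m^\sigma$. This gives the first claim.

If $X$ is efficient, then $f(X)$ is a minimal point of the convex set $\mathcal D^\sigma$. Hence $X$ minimizes $\beta_1f_1^\sigma+\beta_2f_2^\sigma$ over $\mathbb R^2$ for some nonzero $(\beta_1,\beta_2)\ge0$. So there are subgradients with $\beta_1g_1+\beta_2g_2=0$, which implies $\langle g_1,g_2\rangle\le0$. □

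The curvature of all subproblems can be bounded by a single function. Let $\nu$ be the measure on $\mathbb R^2$ with mass $w_{1,m}+w_{2,m}$ at each $Ex_m$ and mass $1$ at each passage. Its total mass is $N+2$. For $r>0$ define
$$H_r(X)=1+\int\frac{d\nu(A)}{\max\{|X-A|,r\}}.$$

**Lemma 2**

*(i) If $g$ is a subgradient of $f_q^\sigma$ at $X$, then for all $W\in\mathbb R^2$*
$$f_q^\sigma(X+W)\le f_q^\sigma(X)+\langle g,W\rangle+2H_r(X)\,|W|\max\{|W|,r\}.$$

*(ii) On a square of side $r$, the function $H_r$ varies by a factor of at most $3$.*

*(iii) The integral of $H_r$ over a disc of radius $4$ is $O(N)$. If $r\le\rho$, then $H_\rho\le H_r$ and $\int_{\mathbb R^2}(H_r-H_\rho)\le2\pi\rho(N+2)$.*

**Proof:** Let $g'$ be a subgradient of $|\cdot|$ at $Z$, and let $W\neq0$. The quantity $|Z+W|-|Z|-\langle g',W\rangle$ is at most $2|W|$. If $Z\ne0$, it is also at most $|W|^2/(2|Z|)$. Since $t/\max\{|Z|,t\}$ is nondecreasing in $t$, the quantity is at most
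$$\frac{2|W|^2}{\max\{|Z|,|W|\}}\le\frac{2|W|\max\{|W|,r\}}{\max\{|Z|,r\}}.$$
Sum this over the terms of $f_q^\sigma$. A passage receives total weight at most $1$, so (i) follows.

Part (ii) follows from the triangle inequality and $1+\sqrt2<3$. Part (iii) holds because the integral of $1/|X-A|$ over any disc of radius $a$ is at most $2\pi a$. □

The next lemma is the source of the factor $\log^2(1/\varepsilon)$ in the upper bound.

**Lemma 3** *If $n\ge2$ points $X_1,\dots,X_n\in\mathbb R^2$ satisfy $|X_i-X_j|^2\ge|i-j|$ for all $i,j$, then their squared diameter is at least $c\,n\log^2n$, where $c>0$ is absolute.*

For the lower bound we need facilities that produce a prescribed smooth function. Let $B_a$ be the closed disc of radius $a$ about the origin. For a density $\mu$ write $V\mu(X)=\int|X-A|\,\mu(A)\,dA$.

**Lemma 4** *There are constants $R\ge4$ and $\theta_0>0$ with the following property. If $\Phi\in C^4(B_2)$ is within $\theta_0$ of $8|X|^2$ in the $C^4$ norm, then there is a density $\mu\ge0$ on $B_R$, of total mass between $17R$ and $24R$, such that $V\mu-\Phi$ is constant on $B_1$.*

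## 3 Upper bounds for the case of two criteria

A segment or point contained in some $\mathcal D^\sigma$ is called a *piece*. An $\varepsilon$-cover by $k$ pieces yields covers by $k$ segments and by at most $k$ subproblems.

The simplest pieces come from *sampling*. A minimizer $X_b$ of $f_1$ subject to $f_2\le b$ satisfies
$$f(X_b)\le f(X)+(0,\Delta)\qquad\text{whenever } b-\Delta\le f_2(X)\le b.\tag{3}$$
We will use sampling only where the gradient of the second criterion is small, and tangent segments elsewhere. Put $\ell=\log(1/\varepsilon)$.

**Lemma 5** *Let $\varepsilon$ be smaller than a suitable absolute constant, let $\varepsilon_1=\varepsilon/2$, and let $\varepsilon\le\varepsilon_2\le\varepsilon\ell^2$. Let $\mathcal X\subseteq F^i$ be a set of efficient solutions of diameter at most $2$. Then there are $O(N/(\varepsilon_2\ell^2))$ pieces such that, for every $X\in\mathcal X$, one of them contains a point $z\le f(X)+(\varepsilon_1,\varepsilon_2)$.*

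**Proof:** Set
$$r=\varepsilon^{1/2},\qquad\rho=\varepsilon^{1/4},\qquad T=\varepsilon^{-1/10},\qquad K=\varepsilon^{-1/20}.$$
For small $\varepsilon$ we have $T\ge16K\ell^2$. For each $X\in\mathcal X$, fix $\sigma(X)$ and subgradients $g_1,g_2$ as in Lemma 1. Call $X$ *critical* if $|g_2|\le TrH_r(X)$, and *regular* otherwise.

*Step 1: A regular point yields a long piece.* Use the coordinates $y=(f_1/\varepsilon_1,f_2/\varepsilon_2)$ in the objective space. For regular $X$ put
$$e=\frac{g_2}{|g_2|},\qquad \tau=\Big(\frac{\langle g_1,e\rangle}{\varepsilon_1},\frac{|g_2|}{\varepsilon_2}\Big),\qquad s_0=\frac{2K\varepsilon_2}{|g_2|}.$$
Then $\tau_1\le0<\tau_2$ and $s_0\tau_2=2K$. Regularity and $H_r\ge1$ give
$$s_0\le \frac{2K\ell^2}{T}\,r\le r,\qquad 2H_r(X)s_0r\le\frac{4K\varepsilon_2}{T}\le\frac\varepsilon4.$$
Apply Lemma 2(i) with $W=se$. By the first claim of Lemma 1, the segment
$$\{\,y(X)+s\tau+(\tfrac12,\tfrac12):|s|\le s_0\}\tag{4}$$
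is a piece.

*Step 2: Few of these pieces suffice.* Divide the $y$-plane into squares of side $K$. The images of the points of $\mathcal X$ are pairwise incomparable or equal, and by (2) each criterion varies by at most $2$ on $\mathcal X$. So these images meet $O(1/(K\varepsilon))$ squares.

Fix one square and put $\xi=y_2-y_1$ and $\zeta=y_1+y_2$. On the square, $\xi$ ranges over an interval $I$ of length $2K$. Let $X$ be regular with $y(X)$ in the square. Over $I$, the segment (4) is the graph $\zeta=\varphi_X(\xi)+1$, where $\varphi_X$ is affine, has slope in $[-1,1]$, and satisfies $\varphi_X(\xi(X))=\zeta(X)$.

The infimum $G$ of these functions $\varphi_X$ is concave and 1-Lipschitz. Split $I$ into $O(\sqrt K)$ intervals of length at most $\sqrt K$, in whose interiors the slope of $G$ varies by at most $1/\sqrt K$. On each of them the chord $\psi$ of $G$ satisfies $\psi\le G\le\psi+\frac14$. Choose one $\varphi_{X'}$ that is at most $\psi+\frac12$ at the midpoint. The affine function $\varphi_{X'}-\psi$ is nonnegative on the interval, so $\varphi_{X'}\le\psi+1\le G+1$ there.

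Consequently, for each regular $X$ with $y(X)$ in the square, some chosen piece contains a point with $\xi=\xi(X)$ and $\zeta\le\zeta(X)+2$. This point is at most $y(X)+(1,1)$. Over all squares we have used
$$O\big(1/(\varepsilon\sqrt K)\big)=O\big(1/(\varepsilon_2\ell^2)\big)$$
pieces.

*Step 3: The critical values are sparse.* We show that the $f_2$-values of the critical points lie in a union of intervals, each of length at least $\varepsilon_2$, of total length $O(N/\ell^2)$. Sampling with $\Delta=\varepsilon_2$ then finishes the proof.

If $X$ is critical and $X'\in F^i$, then Lemma 2(i) and $f\le f^{\sigma(X)}$ give
$$f_2(X')-f_2(X)\le3H_r(X)\max\{|X-X'|,Tr\}^2.\tag{5}$$

First consider the critical points with $H_r(X)\le20H_\rho(X)$. Divide the plane into squares of side $\rho$. Fix one square, with center $Z$, and put $h=180H_\rho(Z)$. By (5) and Lemma 2(ii), any two of the points under consideration in this square satisfy
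$$|f_2(X)-f_2(X')|\le h\max\{|X-X'|,Tr\}^2.$$
Among their $f_2$-values choose a maximal set with mutual distances at least $\delta=2h(Tr)^2$. List corresponding points $X_1,\dots,X_n$ in increasing order of value. Then $|X_j-X_k|^2\ge2(Tr)^2|j-k|$.

Lemma 3 gives $n\log^2n=O(\rho^2/(Tr)^2)$. Since $\rho^2/(Tr)^2=\varepsilon^{-3/10}$, it follows that
$$n=O\big(\rho^2/(Tr\ell)^2\big).$$
By maximality, all values from this square lie in $n$ intervals of length $2\delta\ge\varepsilon_2$. Their total length is $O(H_\rho(Z)\rho^2/\ell^2)$. By Lemma 2(ii) and (iii), the sum over the squares meeting $\mathcal X$ is $O(N/\ell^2)$.

Now consider the critical points with $H_r(X)>20H_\rho(X)$, and divide the plane into squares of side $r$. Let $S$ be a square containing such a point $X$. By Lemma 2(ii), throughout $S$ we have
$$H_r-H_\rho\ge\big(\tfrac13-\tfrac3{20}\big)H_r(X)\ge\tfrac16H_r(X).$$
By (5), the values of all critical points in $S$ lie in one interval of length $9H_r(X)(Tr)^2$. This length is at least $\varepsilon_2$ and at most $54T^2\int_S(H_r-H_\rho)$. By Lemma 2(iii), the lengths sum to
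$$O(T^2\rho N)=O(N\varepsilon^{1/20})=O(N/\ell^2).\qquad\square$$

**Proof of the upper bound in Theorem 1:** If $\min_X\max_qf_q(X)=0$, one point suffices. Otherwise scale the plane so that this minimum is $1$. Every efficient $X$ then satisfies $\min_qf_q(X)\le1\le\max_qf_q(X)$. By symmetry it suffices to cover those with $f_1(X)\le1\le f_2(X)$.

By (2), the efficient points with $f_1\le\lambda$ have diameter at most $2\lambda$. Their $f_2$-values therefore lie in an interval of length $2\lambda$. Since $f_2\ge1$, sampling with $\Delta=\varepsilon$ covers them by $O(1+\lambda/\varepsilon)$ points.

Taking $\lambda=1$ gives the grid bound $O(1/\varepsilon)$, which settles the case that $\varepsilon$ is not small. For small $\varepsilon$, taking $\lambda=\ell^{-2}$ covers all points with $f_1\le\ell^{-2}$ within the required bound.

Each remaining point satisfies $\lambda/2<f_1\le\lambda$ for some $\lambda=2^{-j}\in[\ell^{-2},1]$. Fix such a $\lambda$ and a side, and magnify the plane by $1/\lambda$. The points in question now have diameter at most $2$ and satisfy $f_1>1/2$ and $f_2\ge1/\lambda$. Additive errors $\varepsilon_1=\varepsilon/2$ and $\varepsilon_2=\varepsilon/\lambda$ are therefore admissible. Lemma 5 covers these points by $O(N\lambda/(\varepsilon\ell^2))$ pieces. Summing the geometric series in $\lambda$ proves the bound. □

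**Proof of the upper bound in Theorem 2:** Let $p=|P_1-P_2|$ and $n=\lceil\sqrt{2/\varepsilon}\,\rceil$. For $X\in F^1$ and $Ex_m\in F^2$ put
$$u=|X-P_1|-|X-P_2|,\qquad\tau_m=|Ex_m-P_2|-|Ex_m-P_1|.$$
Both numbers lie in $[-p,p]$. The route through $P_1$ exceeds the route through $P_2$ by $u-\tau_m$, and the two routes have total length at least $2p$. Hence
$$d_{\mathcal B}(X,Ex_m)\ge p-\tfrac12|u-\tau_m|.$$

Let $I$ be $[-p,0]$ or $[0,p]$, and let $W_q$ be the total $q$-th weight of the facilities in $F^2$ with $\tau_m\in I$. If $u\in I$, then $f_q(X)\ge W_qp/2$.

Cut $I$ into at most $3n$ intervals $[\tau',\tau'']$ of length at most $p/n$, whose interiors carry $q$-th weight at most $W_q/n$ for $q=1,2$. For each of them take the subproblem $\sigma$ that uses $P_1$ exactly when $\tau_m\ge\tau''$. If $u\in[\tau',\tau'']$, only facilities with $\tau_m\in(\tau',\tau'')$ can be misrouted, each by at most $p/n$. Thus
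$$f_q^\sigma(X)-f_q(X)\le W_qp/n^2\le\varepsilon f_q(X).$$
The two choices of $I$ and the two sides give at most $12n$ subproblems. □

## 4 Example

We construct instances whose nondominated set is nearly a staircase with many equal steps. The weights are no longer normalized. Put $\mathbf 1=(1,1)$.

**Lemma 6** *There are absolute constants $\eta>0$ and $C_0$ with the following property. For $i=1,2$, let $\mathcal A_i\subseteq[0,\eta]$ be a finite set containing $0$, and let $t_i:\mathcal A_i\to\mathbb R$ satisfy*
$$t_i(0)=0,\qquad|t_i(a)-t_i(a')|\le|a-a'|^2.\tag{6}$$
*Put $\mathcal T=t_1(\mathcal A_1)+t_2(\mathcal A_2)$. For every $N\ge3$ and $0<\theta\le1$ there are numbers $c_1,c_2\in[0,C_0]$ and an instance with $N$ passages and $O(\theta^{-2}+|\mathcal A_1|+|\mathcal A_2|)$ facilities such that, with $y(t)=(c_1+t,\,c_2-t)$:*

*(i) for every $X\in F$ there is $t\in\mathcal T$ with $f(X)\ge y(t)-\theta\mathbf 1$;*

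*(ii) for every $t\in\mathcal T$ there is $X\in F$ with $f(X)\le y(t)+\theta\mathbf 1$.*

*If $\mathcal A_2=\{0\}$, the same holds for $N=2$.*

**Proof:** We first allow a continuous distribution of facilities and zero weights, and obtain (i) and (ii) with $\theta=0$.

*Step 1: The barrier.* Let $F^1=\{x_2\ge-\Lambda\}$, with passages
$$P_0=(0,-\Lambda),\qquad P_1=(-\Lambda^2,-\Lambda),\qquad P_2=(\Lambda^2,-\Lambda).$$
Any further passages are placed outside the segment $P_1P_2$. Define
$$r_j(X)=|X-P_j|-|P_j|,\qquad u_i=r_i-r_0\quad(i=1,2),\qquad U=(u_1,u_2).$$
Then $U(0)=0$, and each $u_i$ is 2-Lipschitz. As $\Lambda\to\infty$, the map $U$ converges in $C^4(B_2)$ to $(x_1-x_2,\,-x_1-x_2)$. Hence $4|U|^2$ converges to $8|X|^2$.

Take $R$ and $\theta_0$ from Lemma 4. Fix $\Lambda\ge100R$ so large that $4|U|^2$ is within $\theta_0/2$ of $8|X|^2$ in $C^4(B_2)$, that $4|U|^2\ge7$ on the unit circle, and that $U$ is a local diffeomorphism at $0$. Then fix $\eta\le1/100$ so small that $[-\eta,0]^2\subseteq U(B_1)$ and that $\Phi=4|U|^2-16\eta r_0$ satisfies the hypothesis of Lemma 4.

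*Step 2: Facilities in $F^1$.* Both criteria use the density $\mu$ that Lemma 4 gives for $\Phi$. For a suitable constant, the function
$$\Psi=V\mu+16\eta r_0-\text{const}$$
is convex on $\mathbb R^2$ and equals $4|U|^2$ on $B_1$. Since $\Psi(0)=0$, convexity gives $\Psi(X)\ge7|X|$ for $|X|\ge1$.

*Step 3: Facilities in $F^2$.* Let $s_1=1$ and $s_2=-1$, and define
$$G_{i,q}(x)=\min_{a\in\mathcal A_i}\big(s_qt_i(a)+4a^2+8ax\big).$$
If $a_0\in\mathcal A_i$ is nearest to $-x$, then $|a-a_0|\le2|x+a|$ for all $a\in\mathcal A_i$. By (6),
$$4x^2+G_{i,q}(x)=\min_{a}\big(s_qt_i(a)+4(x+a)^2\big)\ge s_qt_i(a_0),\tag{7}$$
with equality if $x=-a_0$.

In particular, $a$ attains the minimum at $x=-a$. So $G_{i,q}$ is concave and piecewise linear, vanishes for $x\ge0$, has slopes in $[0,8\eta]$, and has its breakpoints in $[-\eta,0]$. It can therefore be written as
$$G_{i,q}(x)=\sum_k\omega_k\min\{x-\tau_k,0\},\qquad\omega_k>0,\quad\sum_k\omega_k\le8\eta,\quad\tau_k\in[-\eta,0],$$
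with fewer than $|\mathcal A_i|$ terms.

For each term, place a facility $E$ of weight $\omega_k$ in criterion $q$ on the $F^2$-side of the segment $P_0P_i$, at the point where
$$|E-P_0|-|E-P_i|=\tau_k+|P_i|-|P_0|.$$
This point exists because the right-hand side lies in $(0,\Lambda^2)$. By the triangle inequality, no other passage offers $E$ a shorter route than the better of $P_0$ and $P_i$. For $X\in F^1$, the route through $P_i$ exceeds the route through $P_0$ by $u_i(X)-\tau_k$. Thus
$$d_{\mathcal B}(X,E)=r_0(X)+\min\{u_i(X)-\tau_k,0\}+\text{const}.$$
Add a facility at $P_0$ so that, in each criterion, the facilities of this step have total weight exactly $16\eta$.

*Step 4: The nondominated set.* Let $\tilde f$ be the resulting objective and put $c_q=\tilde f_q(0)$. These numbers are bounded by an absolute constant. On $F^1$ we have
$$\tilde f_q(X)=c_q+\Psi(X)+G_{1,q}(u_1(X))+G_{2,q}(u_2(X)).$$
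We distinguish three cases.

- Let $X\in B_1$, and let $a_i\in\mathcal A_i$ be nearest to $-u_i(X)$. By (7), $\tilde f(X)\ge y(t_1(a_1)+t_2(a_2))$. Equality holds if $U(X)=(-a_1,-a_2)$, and every pair $(a_1,a_2)$ arises in this way.
- Let $X\in F^1\setminus B_1$. Then $\tilde f_q(X)-c_q\ge(7-32\eta)|X|\ge0$, so $\tilde f(X)\ge y(0)$.
- Let $X\in F^2$ and put $D=d_{\mathcal B}(X,0)\ge100R$. Moving from $0$ to $X$ increases the distance to each point of $B_R$ by at least $D-2R\ge D/2$. It decreases the distance to each other facility by at most $D$. Hence $\tilde f_q(X)-c_q\ge17RD/2-16\eta D\ge0$, and again $\tilde f(X)\ge y(0)$.

The nondominated set of $\tilde f$ is therefore exactly $\{y(t):t\in\mathcal T\}$.

*Step 5: A finite instance.* Partition $B_R$ into $O(\theta^{-2})$ cells of diameter at most $\theta/(100R)$, and concentrate the mass of each cell at one of its points. Move the facilities of Step 3 into the interior of $F^2$, each by at most $\theta/4$. Together these changes alter each criterion by at most $\theta/2$ on all of $F$.

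Finally, replace the zero weights by sufficiently small positive ones. This only increases the criteria, and by at most $\theta/2$ on $B_1$. Properties (i) and (ii) follow.

If $\mathcal A_2=\{0\}$, no facility needs $P_2$. It then serves only to define $u_2$ and need not be a passage. □

**Corollary 1** *Suppose that $\mathcal T=\{0,\delta,\dots,(n-1)\delta\}$ in Lemma 6, with $0<\delta\le1$, and take $\theta=\delta/10$. There is an absolute constant $c_0>0$ such that, for $\varepsilon\le c_0\delta$, every $\varepsilon$-cover of the resulting instance by convex sets has at least $n$ members.*

**Proof:** Every point of $\mathcal D$ is greater than or equal to a point of $\mathcal Y_E$. By (ii), for each $j\in\{0,\dots,n-1\}$ some member of the cover therefore contains a point
$$z_j\le(1+\varepsilon)\big(y(j\delta)+\theta\mathbf 1\big)\le y(j\delta)+2\theta\mathbf 1.$$
The second inequality holds for small $c_0$, because all coordinates are bounded by an absolute constant.

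Suppose that one member contains $z_j$ and $z_k$ with $j<k$. By convexity it contains a point $z\le y((j+\frac12)\delta)+2\theta\mathbf 1$. Since $z\in\mathcal D$, property (i) gives $z\ge y(m\delta)-\theta\mathbf 1$ for some integer $m$. Comparing both coordinates yields $|m-j-\frac12|\le3\theta/\delta=0.3$, which is impossible. □

**Proof of the lower bound in Theorem 1:** For $k\ge1$ and $b\in\{0,1\}^k$ put
$$x(b)=\sum_{j=0}^{k-1}b_j\,(j+2)2^j,\qquad v(b)=\sum_{j=0}^{k-1}b_j\,4^j.$$
We have $\sum_{i<j}(i+2)2^i=j2^j$. Hence $0\le x(b)\le k2^k$. Moreover, if $j$ is the highest position in which $b$ and $b'$ differ, then
$$|x(b)-x(b')|\ge(j+2)2^j-j2^j=2^{j+1},\qquad|v(b)-v(b')|<4^{j+1}/3.$$

Let $h=\eta/(k2^k)$ and define
$$\mathcal A_1=\mathcal A_2=\{h\,x(b):b\in\{0,1\}^k\},\qquad t_1(h\,x(b))=h^2v(b),\qquad t_2=2t_1.$$
The two estimates above give (6). Every base-4 digit has the form $b_j+2b_j'$, so
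$$\mathcal T=h^2\{0,1,\dots,4^k-1\}.$$

Corollary 1 applies with $n=4^k$ and $\delta=\eta^2/(k^24^k)$. For small $\varepsilon$, take the largest $k$ with $\varepsilon\le c_0\delta$. Then $\delta=\Theta(\varepsilon)$ and $k=O(\log(1/\varepsilon))$, so
$$n=\Omega\!\left(\frac1{\varepsilon\log^2(1/\varepsilon)}\right).$$
The instance has $O(\varepsilon^{-2})$ facilities. The remaining values of $\varepsilon$ are absorbed by the constant $c$. □

**Proof of the lower bound in Theorem 2:** Let $h=\eta/n$. Take $\mathcal A_1=\{0,h,\dots,(n-1)h\}$, $t_1(jh)=jh^2$ and $\mathcal A_2=\{0\}$. Then (6) holds, and Corollary 1 applies with $N=2$ and $\delta=\eta^2/n^2$. We may thus take $n=\Omega(\varepsilon^{-1/2})$. □

## 5 Conclusions

For Euclidean distances and a fixed number $N\ge3$ of passages, the list of subproblems in [7] can always be shortened to $O(\varepsilon^{-1}\log^{-2}(1/\varepsilon))$ entries at relative accuracy $\varepsilon$, however many facilities there are. No reduction procedure can guarantee a smaller order. The same holds for the number of segments, and no other decomposition into convex subsets of $\mathcal D$ does better. With two passages, $\Theta(\varepsilon^{-1/2})$ subproblems are necessary in the worst case and always sufficient.

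Several questions remain. If $N$ may grow as $\varepsilon$ decreases, our bounds leave a gap of at most a factor $O(\log^2(1/\varepsilon))$, since the grid bound does not depend on $N$. We have not determined $\mathrm{Seg}_2(\varepsilon)$, and we have not treated other norms. It would also be useful to find the short list of Theorem 1 without first computing the efficient set.

## 6 Appendix

**Proof of Lemma 3:** The squared diameter is at least $n-1$. After discarding points we may therefore assume $n=3^k$ with $k\ge1$. Define
$$u^+(X)=\min_i\big(i+4|X-X_i|^2\big),\qquad u^-(X)=\max_i\big(i-4|X-X_i|^2\big),\qquad\omega=u^+-u^-.$$
Let $i$ and $j$ attain the minimum and the maximum at $X$, and put $a=|X-X_i|$ and $b=|X-X_j|$. Since $j-i\le(a+b)^2\le2a^2+2b^2$, we have
$$\omega(X)\ge2a^2+2b^2.\tag{8}$$
In particular, $u^-\le u^+$, and $|\nabla u^\pm|\le6\sqrt\omega$ almost everywhere.

The *intervals of level $j$* are the open intervals obtained by cutting $(\frac12,n+\frac12)$ into parts of length $3^j$. For such an interval $I$ let
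$$\Omega(I)=\{X:u^-(X)\in I\text{ and }u^+(X)\in I\}.$$
On $\Omega(I)$ we have $\omega<3^j$, so this set is bounded by (8). Disjoint intervals give disjoint sets, and nested intervals give nested sets.

Let $\alpha_j$ be the minimum of $3^{-j}\operatorname{area}\Omega(I)$ over the intervals of level $j$. The set $\Omega((i-\frac12,i+\frac12))$ contains the disc $|X-X_i|^2<1/8$, so $\alpha_0\ge\pi/8$.

Let $I=(t',t'')$ have level $j+1$, and let $I'$ be its middle third. The function
$$\psi=\min\Big\{1,\ 3^{-j}\max\big\{0,\min\{u^--t',\,t''-u^+\}\big\}\Big\}$$
is Lipschitz, equals $1$ on $\Omega(I')$, and vanishes outside $\Omega(I)$. The planar Sobolev inequality $\|\psi\|_{L^2}\le\|\nabla\psi\|_{L^1}$, valid for compactly supported Lipschitz functions, gives
$$\sqrt{3^j\alpha_j}\le6\cdot3^{-j}\int_{\Omega(I)}\sqrt\omega .$$

Now let $J$ have level $m>j$. Multiply the last inequality by $3^{j/2}$ and sum over the $3^{m-j-1}$ intervals $I\subseteq J$ of level $j+1$. This gives
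$$3^{m-1}\sqrt{\alpha_j}\le6\int_{\Omega(J)\cap\{\omega<3^{j+1}\}}\sqrt{\omega/3^j}.$$
At each point, the sum of $\sqrt{\omega/3^j}$ over all $j$ with $\omega<3^{j+1}$ is at most $\sqrt3/(1-3^{-1/2})<5$. Summing over $j<m$ therefore yields
$$\alpha_m\ge\frac1{90}\sum_{j=0}^{m-1}\sqrt{\alpha_j}.$$
By induction, $\alpha_m\ge\big((m+1)/360\big)^2$.

Hence $\Omega((\frac12,n+\frac12))$ has area at least $n(k+1)^2/360^2$. By (8), this set lies within distance $\sqrt n$ of the given points. If $d$ is their diameter, then $n\le2d^2$, so the area is at most $\pi(d+\sqrt n)^2\le\pi(1+\sqrt2)^2d^2$. The lemma follows. □

**Proof of Lemma 4:** We first produce the function $8|X|^2$. The density $(R^2-|A|^2)^{-1/2}$ on $B_R$ has, in every direction, the constant marginal density $\pi$ on $[-R,R]$. With $e_\phi=(\cos\phi,\sin\phi)$ we have $|Z|=\frac14\int_0^{2\pi}|\langle Z,e_\phi\rangle|\,d\phi$. For $X\in B_R$ the potential of this density is therefore
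$$\frac\pi4\int_0^{2\pi}\big(R^2+\langle X,e_\phi\rangle^2\big)\,d\phi=\text{const}+\frac{\pi^2}4|X|^2.$$
Let $\mu_0$ be $32/\pi^2$ times this density. Then $V\mu_0-8|X|^2$ is constant on $B_R$, we have $\mu_0\ge3/R$ on $B_R$, and the mass of $\mu_0$ is $64R/\pi$.

Next we produce a perturbation $G\in C^4(B_2)$. Let $\|\cdot\|$ denote the norm of this space. Fix a smooth function $\chi$ that equals $1$ on $B_1$ and is supported in the interior of $B_2$. Define
$$\kappa=-\frac1{4\pi^2}\,|\cdot|^{-1}*\Delta^2(\chi G).$$
Then $\sup|\kappa|=O(\|G\|)$. Integration by parts gives $|\kappa(A)|=O(\|G\|\,|A|^{-5})$ for $|A|\ge4$.

The Fourier transform of $|X|^{-1}$ is $2\pi/|\xi|$, so $\hat\kappa=-|\xi|^3\widehat{\chi G}/(2\pi)$. It follows that $\int\kappa=0$. Since $\Delta|X|=|X|^{-1}$, it also follows that
$$\Delta V\kappa=|\cdot|^{-1}*\kappa=\Delta(\chi G).$$
Moreover, $V\kappa(X)=\int(|X-A|-|X|)\kappa(A)\,dA$ is bounded. By Liouville's theorem, $V\kappa-\chi G$ is constant.

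Let $\mathcal SG$ be the restriction of $\kappa$ to $B_R$, and let $\mathcal RG$ be the restriction to $B_2$ of $V(\kappa-\mathcal SG)$. Both depend linearly on $G$, and
$$G=V(\mathcal SG)+\mathcal RG+\text{const}\qquad\text{on }B_1.\tag{9}$$
The decay of $\kappa$ gives $\|\mathcal RG\|=O(R^{-2}\|G\|)$. Fix $R\ge4$ so large that $\|\mathcal RG\|\le\frac12\|G\|$ for all $G$.

Now take $G=\Phi-8|X|^2$ and apply (9) to $G^*=\sum_{j\ge0}\mathcal R^jG$. Since $G^*-\mathcal RG^*=G$, the function $V(\mathcal SG^*)-G$ is constant on $B_1$. Also $\sup|\mathcal SG^*|=O(\theta_0)$, which is at most $1/R$ if $\theta_0$ is small enough. The density $\mu=\mu_0+\mathcal SG^*$ is then nonnegative. Its mass differs from $64R/\pi$ by at most $\pi R$, and so lies between $17R$ and $24R$. □

## References

[1] S.M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proceedings of the American Mathematical Society*, 117:279–283, 1993.

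[2] A.S. Besicovitch and I.J. Schoenberg. On Jordan arcs and Lipschitz classes of functions defined on them. *Acta Mathematica*, 106:113–136, 1961.

[3] I. Diakonikolas and M. Yannakakis. Small approximate Pareto sets for bi-objective shortest paths and other problems. arXiv:0805.2646, 2008.

[4] R.M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[5] E.L. Grinberg. On the smoothness hypothesis in Sard's theorem. *American Mathematical Monthly*, 92:733–734, 1985.

[6] K. Klamroth. Planar Weber location problems with line barriers. *Optimization*, 49:517–527, 2001.

[7] K. Klamroth and M.M. Wiecek. A multiple objective planar location problem with a line barrier. Report, 1997. Journal version: A bi-objective median location problem with a line barrier. *Operations Research*, 50:670–679, 2002.

[8] N.S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.

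[9] C.H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of the 41st IEEE Symposium on Foundations of Computer Science*, pages 86–92, 2000.

[10] G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.

[11] H. Whitney. A function not constant on a connected set of critical points. *Duke Mathematical Journal*, 1:514–517, 1935.

[12] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515, 1983.
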